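\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Logarithmic Regret for\\ Distributed Online Optimization with Byzantine Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online gradient descent with a trimmed-mean filter on a $(2F+1)$-robust network, where each regular agent has at most $F$ Byzantine neighbours. For locally strongly convex costs, Sahoo, Gokhale and Kalaimani proved that every regular agent has weighted regret $\mathcal O((\ln T)^2)$. We give a short, self-contained proof of their theorem. It rests on a potential built from the gaps between the sorted states: each filtering step lowers this potential by at least the current disagreement. The regret bound then follows by summing two one-step inequalities, with no reduced graphs and no estimates on products of stochastic matrices. For the same algorithm, learning rate and weights, the argument gives $\mathcal O(\ln T)$, and it implies the original inequalities with their constants.
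\end{abstract}

\section{INTRODUCTION}

In distributed optimization, agents that talk only to their neighbours try to minimize a sum of privately known costs. In the online version the costs change at every step, and the agents are compared with the best fixed decision in hindsight. The excess cost over $T$ steps is the regret. For strongly convex costs, a single learner can achieve regret $\mathcal O(\ln T)$ \cite{HAK07}, and so can a network of reliable agents \cite[Theorem 3.2]{YPS}.

Byzantine agents, which may send arbitrary messages, make the exact sum unattainable. One settles for a convex combination of the costs of the regular agents \cite{SV15a,SG18}. Sahoo, Gokhale and Kalaimani \cite{SGK21} carried this relaxation to the online setting and bounded the regret of each regular agent by $\mathcal O((\ln T)^2)$. Later papers treat other models, such as a central server \cite{DWLT23} or attacked edges \cite{LTM25}. We know of no other proof of the theorem of \cite{SGK21}.

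The proof in \cite{SGK21} has two parts. The first bounds the disagreement between agents. It combines a matrix form of the filter \cite{Vai12,SG18} with the connectivity of reduced graphs, imports a geometric convergence theorem for matrix products \cite{NOP10}, unrolls the dynamics, and estimates the resulting double sum. The second part splits the regret into three terms and controls them with a logarithmic bound on the drift of the average state. This paper simplifies both parts.
\begin{itemize}
\item We replace the whole first part, including the results it imports, by a one-step inequality for the sorted states (Lemma~\ref{lem:potential}). It is proved directly from the filter and the definition of robustness.
\item We reduce the second part to another one-step inequality (Lemma~\ref{lem:descent}), which needs no drift bound. This also improves the regret to $\mathcal O(\ln T)$.
\end{itemize}

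Several ingredients are borrowed. The weighted average state and its recursion come from \cite{SG18,SGK21}. The telescoping in Lemma~\ref{lem:descent} is that of Hazan, Agarwal and Kale \cite{HAK07}, combined with the familiar fact that strong convexity and bounded gradients limit the diameter of the domain (see, e.g., \cite{RSS12}). Applying robustness to the highest and the lowest agents is the idea behind the convergence proofs in \cite{LZKS13,VTL12}. Those proofs, like the ones for rooted graphs in \cite{CFN15a,CFN15b}, obtain a contraction over a block of rounds. Hendrickx and Tsitsiklis \cite{HT13} put geometric weights on sorted states to study cut-balanced systems. What we add is the potential \eqref{eq:P} and its decrease in every round, which we have not seen elsewhere.

Sections~\ref{sec:prelim} and~\ref{sec:problem} set up the model, and Section~\ref{sec:main} proves the regret bounds. Section~\ref{sec:compare} recovers the exact statement of \cite{SGK21} and examines its hypothesis on the costs. Section~\ref{sec:conclusion} concludes.

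\textit{Notation:} We write $[k]=\{1,\dots,k\}$, $B(0,K)=[-K,K]$, and $\one$ for the all-ones vector. A vector is stochastic if it is non-negative with sum one, and a matrix is stochastic if its rows are. The entries of $u\in\R^n$ in increasing order are $u_{(1)}\le\dots\le u_{(n)}$. For a horizon $T\ge1$ we put $\ell=1+\ln T$, so that $\sum_{t=1}^T1/t\le\ell$.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Graph Theory}
The agents are the $N\ge2$ vertices of a simple undirected graph $\mathcal G=(\cV,\mathcal E)$, and $\cN_i$ is the set of neighbours of $i$.

\begin{definition}[Reachability and robustness \cite{LZKS13}]
A set $\cS\subseteq\cV$ is $r$-reachable if one of its members has at least $r$ neighbours outside $\cS$. The graph is $r$-robust if, of any two disjoint nonempty vertex sets, at least one is $r$-reachable.
\end{definition}

In a $(2F+1)$-robust graph, $|\cN_i|\ge2F+1$ for every $i$. To see this, consider $\{i\}$ and $\cV\setminus\{i\}$. If $F\ge1$, only the first set can be $(2F+1)$-reachable. If $F=0$, either alternative gives $i$ a neighbour.

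\subsection{The Adversarial Model}
An unknown set $\mathcal A\subsetneq\cV$ consists of Byzantine agents. At each step they may send any real numbers, possibly different ones to different neighbours. The other agents are regular and are labelled $\cR=[R]$. We call $\mathcal A$ $F$-local if $|\cN_i\cap\mathcal A|\le F$ for all $i\in\cR$.

\section{PROBLEM STATEMENT}\label{sec:problem}

At each time $t\ge1$, regular agent $i$ chooses a state $x_i(t)\in\R$ and then learns a convex cost $f_t^i:\R\to\R$. We collect the regular states in $x(t)\in\R^R$.

\begin{definition}[Agent's regret and network regret \cite{SGK21}]
Given stochastic vectors $\alpha(t)\in\R^R$ and a comparator $z$, the regret of agent $i\in\cR$ and the network regret are
\[
\Reg^i_{\alpha,T}=\sum_{t=1}^T\sum_{j=1}^R\alpha_j(t)\bigl(f_t^j(x_i(t))-f_t^j(z)\bigr),\qquad
\Reg_{\alpha,T}=\sum_{t=1}^T\sum_{j=1}^R\alpha_j(t)\bigl(f_t^j(x_j(t))-f_t^j(z)\bigr).
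\]
\end{definition}

\begin{assumption}\label{as:cost}
There are constants $L,\rho>0$ and $K_1\ge K_2\ge0$ such that the following hold for all $i\in\cR$ and $t\ge1$.
\begin{enumerate}
\item Every subgradient of $f_t^i$ has absolute value at most $L$.
\item The minimum of $f_t^i$ is attained, and only in $B(0,K_2)$. On $B(0,K_1)$ the cost is $\rho$-strongly convex:
\begin{equation}\label{eq:sc}
f_t^i(x)-f_t^i(x')\le g\,(x-x')-\tfrac\rho2(x-x')^2\qquad\text{for }x,x'\in B(0,K_1),\ g\in\partial f_t^i(x).
\end{equation}
\item The ball $B(0,K_1)$ contains the state $x_i(t)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:net}
The graph is fixed and $(2F+1)$-robust, and the set $\mathcal A$ is fixed and $F$-local.
\end{assumption}

These are the hypotheses of \cite{SGK21}. Item 3 spells out the role of $K_1$: that paper refers to \cite{AGL17} for the radius, and its proof opens by applying \eqref{eq:sc} at the states. Section~\ref{sec:ball} treats the case where item 3 is dropped. Note that $R\ge2$, because a regular agent has at least $F+1$ regular neighbours.

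In \cite{SGK21}, the comparator lies in the set $Y_T^{\beta,\gamma}$ of minimizers of sums $\sum_{t\le T}\sum_j\alpha_j(t)f_t^j$ in which each stochastic vector $\alpha(t)$ has at least $\gamma$ entries of size at least $\beta$. Every cost is strictly decreasing on $(-\infty,-K_2]$ and strictly increasing on $[K_2,\infty)$, so $Y_T^{\beta,\gamma}\subseteq B(0,K_2)$. We allow any $z\in B(0,K_1)$.

\section{MAIN RESULTS}\label{sec:main}

Algorithm~\ref{alg} is the method of \cite{SGK21}. As there, $\eta(t)=1/(\rho t)$ for $t\ge1$ and $\eta(0)=0$, so step $0$ only filters.

\begin{algorithm}[ht]
\caption{Online gradient descent with a trimmed mean, at agent $i\in\cR$}\label{alg}
\begin{algorithmic}
\FOR{$t=0,1,2,\dots$}
\STATE Send $x_i(t)$ to the neighbours and receive one value from each of them.
\STATE Discard the $F$ largest and the $F$ smallest received values, breaking ties arbitrarily.
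\STATE Let $v_i(t)$ be the mean of $x_i(t)$ and the $|\cN_i|-2F$ values that are kept.
\STATE Set $x_i(t+1)=v_i(t)-\eta(t)g_i(t)$, where $g_i(t)\in\partial f_t^i(x_i(t))$ for $t\ge1$ and $g_i(0)=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $m=\max_{i\in\cR}(|\cN_i|-2F+1)$ be the largest number of terms in such a mean. The weights in the theorem are defined through a matrix form of the filter, which we recall with its known proof.

\begin{proposition}[\cite{Vai12,SG18}]\label{prop:matrix}
Let Assumption~\ref{as:net} hold and let $0<\kappa\le1/m$. For each $t$ there is a stochastic matrix $M(t)$, supported on the edges and the diagonal, with $v(t)=M(t)x(t)$. In row $i$, the diagonal entry is at least $\kappa$, and at least $|\cN_i|-2F$ other entries are at least $\kappa/2$.
\end{proposition}
\begin{proof}
If $i$ keeps $k$ adversarial values, then each of its two discarded groups contains at least $k$ regular agents. Give each of the $k$ values its own pair of these agents, one from each group, and write the value as a convex combination of their states. One of the two coefficients is at least $1/2$. Substituting in the mean $v_i(t)$ gives row $i$.
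\end{proof}

Fix any such matrices and put $\Phi(t,s)=M(t)\cdots M(s)$. The weights of \cite{SGK21} are
\begin{equation}\label{eq:q}
\alpha(t)=q(t+1),\qquad\text{where}\quad\lim_{t\to\infty}\Phi(t,s)=\one q(s)^\top.
\end{equation}
The existence of this limit is a by-product of Lemma~\ref{lem:potential}, which does not involve $q$; see Proposition~\ref{prop:weights}. The regret analysis uses only that $v(t)=M(t)x(t)$ and that the $q(t)$ are stochastic vectors with $q(t)^\top=q(t+1)^\top M(t)$. By these two identities, the average $y(t)=q(t)^\top x(t)$ satisfies
\begin{equation}\label{eq:y}
y(t+1)=y(t)-\eta(t)\bar g(t),\qquad \bar g(t)=\sum_{j=1}^R\alpha_j(t)g_j(t)\in[-L,L].
\end{equation}
We measure disagreement by $\delta(t)=\max_j|x_j(t)-y(t)|$ and $\Delta_T=\sum_{t=1}^T\delta(t)$.

We now define the potential. For $u\in\R^R$ and $0\le k\le R-1$, let
\[
G_k(u)=\max_{1\le a\le R-k}\bigl(u_{(a+k)}-u_{(a)}\bigr)
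\]
be the largest gap between two entries that are $k$ places apart in sorted order. Thus $G_0=0$, and $G_{R-1}$ is the diameter $D(u)=u_{(R)}-u_{(1)}$. Fix any $w\in(0,1/m]$ and set
\begin{equation}\label{eq:P}
P(u)=\sum_{k=1}^{R-1}w^{-k}G_k(u),\qquad\Gamma=\sum_{k=1}^{R-1}w^{-k}.
\end{equation}
Then $D\le P\le\Gamma D$. The first of our three lemmas isolates the only property of the filter that the potential needs.

\begin{lemma}\label{lem:filter}
Let Assumption~\ref{as:net} hold, and put $u=x(t)$ and $v=v(t)$. If $i\in\cR$, and $\cS$ is either $\{i\}$ or a set of $2F+1$ neighbours of $i$, then
\begin{equation}\label{eq:filter}
(1-w)u_{(1)}+w\min_{j\in\cS\cap\cR}u_j\ \le\ v_i\ \le\ (1-w)u_{(R)}+w\max_{j\in\cS\cap\cR}u_j.
\end{equation}
\end{lemma}
\begin{proof}
At most $F$ received values exceed $u_{(R)}$, so every term of the mean $v_i$ is at most $u_{(R)}$. Each term has weight at least $w$. It therefore suffices to find one term that is at most $c=\max_{j\in\cS\cap\cR}u_j$. If $\cS=\{i\}$, take $u_i$. Otherwise $\cS$ contains at least $F+1$ regular agents, so the $(F+1)$-th smallest received value is at most $c$, and this value is kept. The lower bound is symmetric.
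\end{proof}

\begin{lemma}\label{lem:potential}
Let the graph be $(2F+1)$-robust, and let $u,v\in\R^R$ satisfy \eqref{eq:filter} for all $i$ and $\cS$ as in Lemma~\ref{lem:filter}. Then
\[
P(v)\le P(u)-D(u).
\]
\end{lemma}
\begin{proof}
Relabel the regular agents so that $u_1\le\dots\le u_R$, and fix $1\le a<b\le R$. One of the disjoint sets $\{1,\dots,a\}$ and $\{b,\dots,R\}$ is $(2F+1)$-reachable.

Suppose it is the second. Then some $i\ge b$ has $2F+1$ neighbours whose regular members all have labels at most $b-1$. By \eqref{eq:filter}, the $b$ entries $v_1,\dots,v_{b-1},v_i$ are at most $(1-w)u_R+wu_{b-1}$. Also by \eqref{eq:filter}, the entries $v_a,\dots,v_R$ are at least $(1-w)u_1+wu_a$. Hence
\[
v_{(b)}-v_{(a)}\le(1-w)D(u)+w(u_{b-1}-u_a).
\]
If the first set is reachable, the symmetric argument gives the same bound with $u_b-u_{a+1}$ in the last bracket. In both cases the two indices have moved one place closer, so
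\[
G_k(v)\le(1-w)D(u)+wG_{k-1}(u),\qquad 1\le k\le R-1.
\]
Multiply by $w^{-k}$ and sum over $k$. Since $G_0=0$ and $G_{R-1}=D$,
\[
P(v)\le\bigl(w^{1-R}-1\bigr)D(u)+\bigl(P(u)-w^{1-R}D(u)\bigr)=P(u)-D(u).\qedhere
\]
\end{proof}

The gradient step moves each entry, and hence each sorted entry, by at most $L\eta(t)$. So Lemmas~\ref{lem:filter} and~\ref{lem:potential} give
\begin{equation}\label{eq:Pstep}
D(x(t))\le P(x(t))-P(x(t+1))+2\Gamma L\eta(t).
\end{equation}
As $y(t)$ is a convex combination of the states, $\delta(t)\le D(x(t))$. Summing \eqref{eq:Pstep} over $0\le t\le T$ yields
\begin{equation}\label{eq:Delta}
\Delta_T\le\Gamma D(x(0))+\frac{2\Gamma L}{\rho}\,\ell.
\end{equation}

\begin{lemma}\label{lem:descent}
Let items 1 and 2 of Assumption~\ref{as:cost} hold, let $z\in B(0,K_1)$, and put $Q(t)=\frac\rho2(t-1)(y(t)-z)^2$. At any time $t\ge1$ at which all regular states lie in $B(0,K_1)$,
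\[
\sum_{j=1}^R\alpha_j(t)\bigl(f_t^j(x_j(t))-f_t^j(z)\bigr)\le Q(t)-Q(t+1)+\frac{L^2}{2\rho t}+2L\delta(t).
\]
\end{lemma}
\begin{proof}
Let $g,g'$ be subgradients of one cost at points $x,x'\in B(0,K_1)$. Adding two instances of \eqref{eq:sc} gives $(g-g')(x-x')\ge\rho(x-x')^2$. So $g-\rho(x-x')$ lies between $g$ and $g'$, and therefore
\begin{equation}\label{eq:mono}
|g-\rho(x-x')|\le L,\qquad\rho|x-x'|\le2L.
\end{equation}
Drop the time index and write $e=x_j-y$. By \eqref{eq:sc}, and then \eqref{eq:mono} for the pairs $(x_j,z)$ and $(x_j,y)$,
\begin{align*}
f^j(x_j)-f^j(z)&\le g_j(x_j-z)-\tfrac\rho2(x_j-z)^2\\
&=g_j(y-z)-\tfrac\rho2(y-z)^2+\bigl(g_j-\rho(x_j-z)\bigr)e+\tfrac\rho2e^2\\
&\le g_j(y-z)-\tfrac\rho2(y-z)^2+2L\delta.
\end{align*}
Averaging with the weights $\alpha_j$ replaces $g_j$ by $\bar g$. Finally, expanding $Q(t+1)$ with \eqref{eq:y} gives
\[
\bar g\,(y-z)-\tfrac\rho2(y-z)^2=Q(t)-Q(t+1)+\frac{\bar g^2}{2\rho t},
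\]
and $\bar g^2\le L^2$.
\end{proof}

Both regret bounds now follow by summation.

\begin{theorem}[Logarithmic Network Regret Bound]\label{thm:network}
Let Assumptions~\ref{as:cost} and~\ref{as:net} hold, with $\eta(t)=1/(\rho t)$ and the weights \eqref{eq:q}. For every $T\ge1$ and $z\in B(0,K_1)$,
\[
\Reg_{\alpha,T}\ \le\ \frac{L^2}{2\rho}\,\ell+2L\Delta_T\ \le\ 2L\Gamma D(x(0))+\Bigl(4\Gamma+\frac12\Bigr)\frac{L^2}{\rho}(1+\ln T).
\]
\end{theorem}
\begin{proof}
Sum Lemma~\ref{lem:descent} over $t\in[T]$, using $Q(1)=0$ and $Q(T+1)\ge0$. Then apply \eqref{eq:Delta}.
\end{proof}

\begin{theorem}[Logarithmic Agent's Regret Bound]\label{thm:agent}
Under the hypotheses of Theorem~\ref{thm:network}, every agent $i\in\cR$ satisfies
\[
\Reg^i_{\alpha,T}\ \le\ \frac{L^2}{2\rho}\,\ell+4L\Delta_T\ \le\ 4L\Gamma D(x(0))+\Bigl(8\Gamma+\frac12\Bigr)\frac{L^2}{\rho}(1+\ln T).
\]
\end{theorem}
\begin{proof}
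The costs are $L$-Lipschitz and $|x_i(t)-x_j(t)|\le2\delta(t)$, so $\Reg^i_{\alpha,T}\le\Reg_{\alpha,T}+2L\Delta_T$. Apply Theorem~\ref{thm:network} and \eqref{eq:Delta}.
\end{proof}

\section{COMPARISON WITH THE ORIGINAL STATEMENT}\label{sec:compare}

\subsection{The Weights}
The constants in \cite{SGK21} are expressed through some $C>0$ and $\theta\in[0,1)$ such that
\begin{equation}\label{eq:mix}
|\Phi(t,s)_{ij}-q_j(s)|\le C\theta^{t-s}\qquad\text{for all }t\ge s\ge0\text{ and }i,j\in\cR.
\end{equation}
That paper takes \eqref{eq:q} and \eqref{eq:mix} from \cite{NOP10}, and takes from \cite{SV15b} the fact that several weights stay away from zero. We prove these facts here, so that nothing rests on a citation.

\begin{proposition}\label{prop:weights}
Let Assumption~\ref{as:net} hold, let $M(t)$ be any matrices as in Proposition~\ref{prop:matrix}, and take $w=\kappa/2$.
\begin{enumerate}
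\item The limit \eqref{eq:q} exists, $q(s)$ is stochastic, and $q(s)^\top=q(s+1)^\top M(s)$. Moreover, \eqref{eq:mix} holds with $C=\Gamma$ and $\theta=1-1/\Gamma$.
\item Each $q(s)$ has at least $\gamma=2F+1$ entries of size at least $\beta=w^{2F}/R$.
\end{enumerate}
\end{proposition}
\begin{proof}
Every set $\cS$ as in Lemma~\ref{lem:filter} contains a regular $j$ with $M_{ij}(t)\ge w$. So the pair $(u,M(t)u)$ satisfies \eqref{eq:filter} for every $u\in\R^R$, and Lemma~\ref{lem:potential} gives $P(M(t)u)\le\theta P(u)$. Starting from the $j$-th unit vector, we find that the entries of column $j$ of $\Phi(t,s)$ span an interval of length at most $\Gamma\theta^{t-s+1}$. These intervals are nested as $t$ grows, because the matrices are stochastic. Their common point $q_j(s)$ satisfies \eqref{eq:mix}. Passing to the limit in $\Phi(t,s)\one=\one$ and $\Phi(t,s)=\Phi(t,s+1)M(s)$ completes part 1.

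For part 2, we show by induction on $k\le2F+1$ that every $q(s)$ has $k$ entries of size at least $w^{k-1}/R$. This is clear for $k=1$. For $k\le2F$, let $Z$ index $k$ such entries of $q(s+1)$. The nonempty set $\cV\setminus Z$ is not $(2F+1)$-reachable, so $Z$ is. Hence $M_{ij}(s)\ge w$ for some $i\in Z$ and some regular $j\notin Z$. The diagonal entries of $M(s)$ are also at least $w$. So the entries of $q(s)^\top=q(s+1)^\top M(s)$ indexed by $Z\cup\{j\}$ are at least $w^k/R$.
\end{proof}

\subsection{The Constants}
With $d=|y(0)-z|$, the constants of \cite{SGK21} are
\begin{gather*}
C_1=\frac{C}{1-\theta}\sum_{j=1}^R|x_j(0)|,\qquad C_2=\frac{2L}{\rho}+\frac{RCL}{\rho(1-\theta)},\\
A_1=LC_1+\rho C_1d+\frac\rho2d^2,\qquad A_2=L(C_1+C_2)+\frac{L^2}{2\rho}+(L+\rho C_2)d,\qquad A_3=\frac{L^2}{2\rho}+LC_2,\\
B_1=A_1+2LC_1,\qquad B_2=A_2+2LC_2,\qquad B_3=A_3.
\end{gather*}

\begin{corollary}[Theorems 1 and 2 of \cite{SGK21}]\label{cor}
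Let the hypotheses of Theorem~\ref{thm:network} hold, and take $C,\theta$ from Proposition~\ref{prop:weights}. For every $z\in Y_T^{\beta,\gamma}$ and $i\in\cR$,
\[
\Reg_{\alpha,T}\le A_1+A_2\ell+A_3\ell^2,\qquad\Reg^i_{\alpha,T}\le B_1+B_2\ell+B_3\ell^2.
\]
\end{corollary}
\begin{proof}
We have $C/(1-\theta)=\Gamma^2\ge\Gamma$, $R\ge2$ and $D(x(0))\le\sum_j|x_j(0)|$. So \eqref{eq:Delta} gives $\Delta_T\le C_1+C_2\ell$. Dropping non-negative terms and using $\ell\ge1$,
\[
A_1+A_2\ell+A_3\ell^2\ \ge\ \frac{L^2}{2\rho}\,\ell+(1+\ell)L(C_1+C_2\ell)\ \ge\ \frac{L^2}{2\rho}\,\ell+2L\Delta_T.
\]
The second polynomial exceeds the first by $2L(C_1+C_2\ell)\ge2L\Delta_T$. Now apply Theorems~\ref{thm:network} and~\ref{thm:agent}.
\end{proof}

\begin{remark}
The constant $\Gamma$ is exponential in $R$, and a particular network may admit a better pair $(C,\theta)$. Nothing is lost in that case, because Corollary~\ref{cor} holds for every pair satisfying \eqref{eq:mix}. Its proof needs only $\Delta_T\le C_1+C_2\ell$, and for a general pair this follows from the expansion used in \cite{SGK21}:
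\[
x(t)-y(t)\one=E(t-1,0)x(0)-\sum_{s=1}^{t-1}\eta(s)E(t-1,s+1)g(s).
\]
Here $E(t,s)=\Phi(t,s)-\one q(s)^\top$ and $\Phi(s-1,s)=I$. Take maximum norms and sum over $t\in[T]$. The first term contributes at most $C_1$, and each $s$ contributes at most $\eta(s)\bigl(2L+RCL/(1-\theta)\bigr)=C_2/s$.
\end{remark}

\subsection{The Ball of Strong Convexity}\label{sec:ball}
The explicit bounds, here and in \cite{SGK21}, can fail without item 3 of Assumption~\ref{as:cost}. Take two regular agents joined by an edge, with $F=0$ and $M(t)=\frac12\one\one^\top$. Let every cost equal $x^2/2$ for $|x|\le1$ and $|x|-1/2$ elsewhere, so that $L=\rho=K_1=1$ and $K_2=0$. If both agents start at $1+\ell$, their states are at least $1$ up to time $T$. The regret against $z=0$ is then at least $T/2$, whereas $B_1+B_2\ell+B_3\ell^2=\mathcal O(\ell^2)$ for fixed $C$ and $\theta$. For a fixed starting point, however, only an additive constant is at stake.

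\begin{proposition}
Replace item 3 of Assumption~\ref{as:cost} by the condition $K_2<K_1$. Then Theorems~\ref{thm:network} and~\ref{thm:agent} hold up to an additive constant that depends only on $\Gamma,L,\rho,K_1,K_2$ and $\max_j|x_j(0)|$.
\end{proposition}
\begin{proof}
All times chosen below depend only on the listed quantities. We use throughout that
\begin{equation}\label{eq:crude}
\max_j|x_j(t)|\le\max_j|x_j(0)|+L\sum_{s<t}\eta(s).
\end{equation}
Let $\varepsilon=(K_1-K_2)/4$. Inequalities \eqref{eq:Pstep} and \eqref{eq:Delta} did not use item 3. The former gives $P(x(t+1))\le(1-1/\Gamma)P(x(t))+2\Gamma L\eta(t)$. Hence there is $t_1\ge1$ such that $\delta(t)\le\varepsilon$ and $L\eta(t)\le\varepsilon$ for all $t\ge t_1$. From then on, $y$ moves by at most $\varepsilon$ per step.

Suppose $t\ge t_1$ and $y(t)\ge K_2+2\varepsilon$. All regular states are then at least $K_2+\varepsilon$. Strong convexity between a minimizer and $K_2+\varepsilon$, together with monotonicity of subgradients, gives $g_j(t)\ge\rho\varepsilon$ for all $j$. So $y$ decreases by at least $\varepsilon/t$. The case $y(t)\le-K_2-2\varepsilon$ is symmetric.

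Since $\sum1/t$ diverges, there is $t_0\ge t_1$ with $|y(t)|\le K_2+3\varepsilon$ for all $t\ge t_0$. At these times all regular states lie in $B(0,K_1)$, so we may sum Lemma~\ref{lem:descent} from $t_0$. By \eqref{eq:crude}, the earlier rounds and $Q(t_0)$ contribute only a constant.
\end{proof}

\section{CONCLUSION}\label{sec:conclusion}

The regret theorem of \cite{SGK21} follows from two telescoping inequalities, one for the gaps between the sorted states and one for the distance from their weighted average to the comparator. The same argument lowers the bound from $\mathcal O((\ln T)^2)$ to $\mathcal O(\ln T)$. It uses the order of the real line, and it would be interesting to find an equally simple potential for filters on vector-valued states.

\end{document}
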